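\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Vc}{\widehat{\mathbf V}_\Gamma}
\newcommand{\Vt}{\widetilde{\mathbf V}_\Gamma}
\newcommand{\Xc}{\widehat X}
\newcommand{\Xt}{\widetilde X}
\newcommand{\bt}{\widetilde b}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}

\title{BDDC preconditioners for the Stokes equations\\ without the no-net-flux condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of balancing domain decomposition by constraints (BDDC) for the Stokes equations with discontinuous pressures requires the dual interface velocities to carry no net flux. Without this condition the iteration is indefinite, and yet the preconditioned conjugate gradient (PCG) method has been observed to converge. We develop a theory that does not use the condition. For every primal space that makes the velocity energy definite, we show that the preconditioned operator has real positive spectrum, and we determine its smallest eigenvalue up to a factor 9. We then prove, in exact arithmetic and barring a breakdown that occurs only for a null set of initial guesses, that one of any two consecutive PCG iterates satisfies a Chebyshev error bound once its own preconditioned residual is added to it.

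We apply the theory to divergence free virtual elements on regular quasi-uniform meshes. We use only vertex constraints on uniform, possibly jagged, planar subdomains, and vertex and edge constraints on tetrahedral or hexahedral subdomains. The spectrum lies in $[c\beta_\nu^2,\,C(1+\log(H/h))^2]$, where $\beta_\nu$ is a viscosity-weighted inf-sup constant of the whole domain. Under a mild condition on the partition, the lower bound is sharp. Finally, a change in the divergence matrix of the preconditioner, which adds no coarse unknowns, restores the usual PCG theory with condition number at most $C(1+\log(H/h))^2$, independently of $\beta_\nu$ and of viscosity jumps between subdomains.
\end{abstract}

\section{Introduction}

Balancing domain decomposition by constraints (BDDC) \cite{Do} is a nonoverlapping domain decomposition preconditioner whose subdomain problems are coupled through a few primal constraints. For positive definite problems it has essentially the same spectrum as the dual-primal finite element tearing and interconnecting (FETI-DP) method \cite{MDT}. Li and Widlund \cite{LW} extended BDDC to the Stokes equations with discontinuous pressures. Their analysis rests on two assumptions. The first is the \emph{no-net-flux condition}: the dual interface velocities and their averages must have zero flux through each subdomain boundary. It confines the iteration to a ``benign'' subspace on which the saddle-point operator is positive semidefinite. The second is a stability estimate for the average operator, of the kind known for the Laplacian. Later analyses, such as \cite{TWZ}, follow the same scheme.

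The Virtual Element Method (VEM) \cite{basic} works on general polytopal meshes, and its Stokes version \cite{BLV,BDV} produces pointwise divergence free velocities. BDDC for scalar virtual elements was studied in \cite{BPP}. Bevilacqua and Scacchi \cite{BS} carried the theory of \cite{LW} over to the divergence free VEM in two dimensions. Three dimensions and adaptive coarse spaces are treated in \cite{BDZS,BKL}. All of these Stokes results impose the no-net-flux condition.

The condition enlarges the coarse problem, and computations suggest that convergence does not depend on it. With only the subdomain vertices as primal unknowns, PCG is reported to be scalable in \cite{LW} and in \cite[Table 2]{BS}. The authors of \cite{BS} note that they cannot estimate the eigenvalues in this case. There are two obstacles. A pair of symmetric indefinite matrices generally has complex eigenvalues \cite{Wa}. Moreover, even when the spectrum is positive, PCG in an indefinite inner product minimizes nothing and may divide by zero. To our knowledge, the observed convergence has not been explained.

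In this paper we remove the first assumption of \cite{LW}. Two numbers govern the preconditioned operator: the squared norm $\omega$ of the jump operator, and a \emph{flux defect} $\gamma$, which vanishes under the no-net-flux condition. The first two results below hold for every primal space on which the velocity energy is definite.
\begin{enumerate}
\item The spectrum is real and lies in $[(1+\gamma)^{-2},\omega]$. The smallest eigenvalue is at most $9(1+\gamma)^{-2}$ (Theorem~\ref{thm:spec}).
\item Let $x_n$ be the ordinary PCG iterates in exact arithmetic, and $z_n$ their preconditioned residuals. If there is no breakdown, then one of $x_n+z_n$ and $x_{n+1}+z_{n+1}$ satisfies the Chebyshev bound for that interval, in velocity and pressure, up to a factor $25\omega^2$ (Theorem~\ref{thm:pcg}). Almost every initial guess avoids breakdown (Proposition~\ref{prop:generic}).
\item For the meshes and partitions of Sections~3 and~4.1, the primal constraints of the scalar Laplacian give $\omega\lesssim(1+\log(H/h))^2$ and $1+\gamma\lesssim\beta_\nu^{-1}$. Here $\beta_\nu$ is a global inf-sup constant, and the second bound is sharp under the mild hypothesis (S3) (Theorem~\ref{thm:std}). For constant viscosity the method is thus scalable on a fixed domain, but its smallest eigenvalue degenerates on long channels.
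\item Applying the divergence to the \emph{averaged} velocity inside the preconditioner gives $\gamma=0$ for any primal space. In the setting of item 3, the condition number is then at most $C(1+\log(H/h))^2$, with no flux constraints and no dependence on $\beta_\nu$ (Theorem~\ref{thm:mod}).
\end{enumerate}

The closest earlier results concern FETI-DP. Kim, Lee and Park \cite{KLP}, for a lumped preconditioner, and Tu and Li \cite{TL}, also for a Dirichlet preconditioner built on harmonic extensions, use the scalar primal space without flux constraints. They iterate on positive semidefinite dual systems, and their estimates involve the global inf-sup constant. Our lower bound in item 3 is the BDDC counterpart of theirs, and Lemma~\ref{lem:fact} is an indefinite form of the equivalence between BDDC and FETI-DP \cite{MDT,LW}. The sharpness statements and items 2 and 4 appear to be new.

Earlier uses of conjugate gradients for saddle-point systems rely on a nonstandard inner product \cite{BP88,LP} or on a constraint preconditioner \cite{KGW,RS}. The preconditioner of item 4 belongs to the latter class. Item 2 concerns the unmodified recurrence. Its proof uses the classical fact that multiplying a moment functional by a linear factor leads to quasi-orthogonal polynomials. Derevyagin and Derkach \cite{DD} use the same mechanism for Pad\'e approximants of measures with one sign change.

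Sections~2 and~3 present the problem and its discretization, and Section~4 the two preconditioners. Section~5 contains the algebraic theory. In Section~6 we bound $\omega$ and $\gamma$. Section~7 relates the results to published computations, and Section~8 concludes.

\section{Continuous problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polytope, and let $\nu>0$ be the viscosity. Set
\[
a(u,v)=\int_\Omega\nu\,\nabla u:\nabla v,\qquad b(v,q)=\int_\Omega q\,\dv v .
\]
Given $f$, we seek $u\in H^1_0(\Omega)^d$ and $p\in L^2(\Omega)$, normalized by $\int_\Omega p/\nu=0$, such that
\begin{equation}\label{stokes}
a(u,v)+b(v,p)=(f,v),\qquad b(u,q)=0\qquad\text{for all }v\in H^1_0(\Omega)^d,\ q\in L^2(\Omega).
\end{equation}

For a bounded domain $D$, let $\beta(D)$ be the inf-sup constant of the divergence. It is the largest number such that each $\varphi\in L^2_0(D)$ equals $\dv\xi$ for some $\xi\in H^1_0(D)^d$ with $\beta(D)|\xi|_{1,D}\le\|\varphi\|_{0,D}$. For John domains, $\beta(D)$ is bounded below in terms of the John constant \cite{ADM}. This covers uniform domains and domains that are star-shaped with respect to a ball. For the channel $(0,L)\times(0,1)$ with $L\ge1$, it is of order $1/L$ \cite{CO}.

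\section{Virtual element discretization}

Let $\mathcal T_h$ be a conforming polytopal mesh with maximal element diameter $h$. We call \emph{facets} the edges of the elements if $d=2$, and their faces if $d=3$. For a fixed $c_0>0$ we assume:
\begin{itemize}
\item[(A1)] each element is star-shaped with respect to a ball of radius $c_0h$;
\item[(A2)] any two vertices of an element are at distance at least $c_0h$;
\item[(A3)] if $d=3$, each face is star-shaped with respect to a disc of radius $c_0h$.
\end{itemize}
In particular the mesh is quasi-uniform. The viscosity is constant on each element.

We use the reduced divergence free spaces
\[
\mathbf V_h^K=\{v\in H^1(K)^d:\ v|_{\partial K}\in\mathbb B(\partial K)^d,\ \dv v\in\mathbb P_0,\ \Delta v+\nabla\sigma\in\mathcal G(K)\text{ for some }\sigma\in L^2(K)\}.
\]
If $d=2$, the degree $k\ge2$ is fixed, $\mathbb B(\partial K)$ consists of the continuous piecewise polynomials of degree $k$, and $\mathcal G(K)$ is the orthogonal complement of $\nabla\mathbb P_{k-1}$ in $\mathbb P_{k-2}^2$ \cite{BLV}. If $d=3$, we take $k=2$ and $\mathcal G(K)=\{0\}$. The functions of $\mathbb B(\partial K)$ are then continuous and belong on each face to the enhanced virtual space of order two \cite[Section 3.1]{MBM}.

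The \emph{nodes} are the mesh vertices and the $k-1$ interior Gauss--Lobatto points of each edge. If $d=3$, we add the centre of the disc of each face. The \emph{nodal value} $v_x$ is $v(x)$, except at a face centre, where it is the mean of $v$ over the face. The nodal values determine the traces, and for each facet $f$
\begin{equation}\label{flux}
\int_f v\cdot n=|f|\sum_{x\in f}\theta_{f,x}\,v_x\cdot n,\qquad \theta_{f,x}\ge0,\quad\sum_{x\in f}\theta_{f,x}=1 .
\end{equation}
Each facet has a node $x_f$ in its relative interior whose weight is bounded below in terms of $k$. For a vector $U$ of nodal values, let $F_K(U)$ be the outward flux through $\partial K$ given by \eqref{flux}, and let
\[
\cE_K(U)=h^{d-2}\sum_{x,y\in\partial K}|U_x-U_y|^2 .
\]

The symbols $\lesssim$, $\gtrsim$, $\simeq$, $c$ and $C$ involve only $k$, $c_0$, and the constants in \eqref{stab} and (S1)--(S3) below. They do not otherwise depend on $\Omega$, $h$, the subdomains or $\nu$.

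\begin{lemma}\label{lem:nodal}
Every $v\in\mathbf V_h^K$ satisfies $\cE_K(v)\lesssim|v|_{1,K}^2$. Any nodal values $U$ on $\partial K$ are attained by some $v\in\mathbf V_h^K$ with $|v|_{1,K}^2\lesssim\cE_K(U)$.
\end{lemma}

\begin{proof}
For $g\in\mathbb B(\partial K)^d$ we have $\|g\|_{0,\partial K}^2\simeq h^{d-1}\sum_x|g_x|^2$ and $|g|_{1,\partial K}\lesssim h^{-1}\|g\|_{0,\partial K}$. This is elementary for $d=2$ and follows from \cite{CH} for $d=3$. The first claim now follows from the trace and Poincar\'e inequalities.

For the second claim, subtract a constant and extend the trace to $H^1(K)^d$ with energy $\lesssim\cE_K(U)$. Since $\beta(K)\gtrsim1$, we can make the divergence constant at a comparable cost. The field of least energy with this trace and this divergence solves a Stokes problem with zero force, so it belongs to $\mathbf V_h^K$.
\end{proof}

\subsection{Discrete problem}

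The global velocity space $\mathbf V_h\subset H^1_0(\Omega)^d$ is assembled from the $\mathbf V_h^K$, and the pressures are constant on each element. In \eqref{stokes} we replace $a$ by $\sum_Ka_h^K$ and $f$ by a computable approximation. The symmetric forms $a_h^K$ are assumed to satisfy the usual stability property \cite{BLV,MBM}
\begin{equation}\label{stab}
a_h^K(v,v)\simeq\nu|_K\,|v|_{1,K}^2\qquad\text{for all }v\in\mathbf V_h^K .
\end{equation}

We also need an auxiliary simplicial mesh. If $d=3$, triangulate each face by joining its centre to its other nodes. In both dimensions, then join the centre of the ball in (A1) to the simplices spanned by the nodes of $\partial K$. The resulting mesh is shape regular and quasi-uniform. The least Dirichlet energy on $K$ of a piecewise linear function with nodal values $U$ is $\simeq\cE_K(U)$.

\section{Construction of the BDDC preconditioners}

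\subsection{Domain decomposition}

We split $\Omega$ into $N\ge2$ nonoverlapping subdomains $\Omega_i$. Each is a union of elements, with diameter $\simeq H$ and volume $\simeq H^d$. The viscosity takes an arbitrary constant value $\nu_i>0$ on $\Omega_i$. We write $\Gamma_i=\partial\Omega_i\setminus\partial\Omega$ and $\Gamma=\bigcup_i\Gamma_i$, and we assume the following.
\begin{itemize}
\item[(S1)] If $d=2$, each $\Omega_i$ is bounded by a simple polygon, with any number of sides. Both $\Omega_i$ and its complement are uniform domains in the sense of Jones, with bounded constants, and $\Gamma_i$ consists of a bounded number of arcs shared with a single neighbour. If $d=3$, the $\Omega_i$ are the tetrahedra or convex hexahedra of a conforming shape regular coarse mesh.
\item[(S2)] If $\partial\Omega_i$ meets $\partial\Omega$, the intersection contains an arc of diameter $\gtrsim H$ when $d=2$, and an edge of $\Omega_i$ when $d=3$.
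\end{itemize}
Hypothesis (S1) allows jagged interfaces in the plane, and it implies $\beta(\Omega_i)\gtrsim1$. The next hypothesis is used only to prove sharpness. It says that each subdomain has one substantial contact with a neighbour.
\begin{itemize}
\item[(S3)] For each $i$ there are an index $j\neq i$ and an open ball $B\subset\overline\Omega_i\cup\overline\Omega_j$ such that $B\cap\Omega_i$ and $B\cap\Omega_j$ both contain a ball of radius $\gtrsim H$.
\end{itemize}

\subsection{Decomposition of the virtual element spaces}

Let $\mathbf V_\Gamma^{(i)}$ be the space of nodal vectors on $\Gamma_i$, let $\mathbf V_\Gamma=\prod_i\mathbf V_\Gamma^{(i)}$, and let $\Vc\subset\mathbf V_\Gamma$ be the subspace of single-valued vectors. The local Stokes Schur complements are the symmetric forms defined by
\[
s_i(g,g)=\min\Big\{\sum_{K\subset\Omega_i}a_h^K(v,v):\ v\in\mathbf V_h|_{\Omega_i},\ v=g\text{ on }\Gamma_i,\ \dv v\text{ constant in }\Omega_i\Big\}.
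\]
On $\mathbf V_\Gamma$ we put $s=\sum_is_i$ and $\|v\|^2=s(v,v)$. The coarse pressure space and its weighted norm are
\[
Q_0=\Big\{q\in\mathbb R^N:\ \sum_i|\Omega_i|q_i/\nu_i=0\Big\},\qquad\|q\|_\nu^2=\sum_i|\Omega_i|q_i^2/\nu_i .
\]
Let $F_i(g)$ be the outward flux of $g$ through $\partial\Omega_i$. For $v\in\mathbf V_\Gamma$ and $q\in Q_0$ we write $b(v,q)=\sum_iq_iF_i(v^{(i)})$.

Eliminating the interior velocities, and the pressures with zero mean on each subdomain, gives the interface problem of \cite{LW,BS}:
\begin{equation}\label{interface}
\widehat Sx^*=\widehat g,\qquad
\widehat S=\begin{bmatrix}\widehat S_\Gamma&\widehat B^T\\ \widehat B&0\end{bmatrix},\qquad
\widehat g=\begin{bmatrix}g_\Gamma\\0\end{bmatrix},\qquad x^*=(u^*,p^*)\in\Xc:=\Vc\times Q_0 .
\end{equation}
Here $\widehat S_\Gamma$ and $\widehat B$ represent $s$ and $b$ on $\Vc$. We define
\[
\|q\|_*=\sup_{c\in\Vc}\frac{b(c,q)}{\|c\|},\qquad
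\beta_\nu=\inf_{q\in Q_0}\frac{\|q\|_*}{\|q\|_\nu},\qquad
\tn{(u,p)}^2=\|u\|^2+\|p\|_*^2 .
\]
If $\|q\|_*=0$, testing at the nodes $x_f$ shows that all the $q_i$ are equal, so $q=0$. Hence $\|\cdot\|_*$ is a norm, $\beta_\nu>0$, and $\widehat S$ is invertible.

\subsection{BDDC preconditioners}

A choice of primal constraints defines a partially assembled space $\Vt$ with $\Vc\subsetneq\Vt\subset\mathbf V_\Gamma$. We always require $s$ to be positive definite on $\Vt$. The \emph{scalar constraints} are the following, imposed on each velocity component:
\begin{itemize}
\item if $d=2$, continuity at the subdomain vertices, that is, at the nodes shared by three or more subdomains;
\item if $d=3$, continuity at the coarse vertices, and continuity of the integral of the piecewise linear nodal interpolant along each coarse edge.
\end{itemize}
They make $s$ definite, because they force a field that is constant on each subdomain and zero on $\partial\Omega$ to vanish.

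The average operator $E:\Vt\to\Vc$ and the jump operator $P$ are
\[
(Ev)_x=\sum_{i\in I_x}\nu_iv_x^{(i)}\Big/\sum_{i\in I_x}\nu_i,\qquad P=I-E,
\]
where $I_x$ is the set of subdomains sharing the node $x$. Both operators are projections. We set $W=\ker E=P\Vt$.

Let $\bt$ be a bilinear form on $\Vt\times Q_0$ that coincides with $b$ on $\Vc\times Q_0$. Let $\widetilde S_\Gamma$ and $\widetilde B$ be the matrices of $s$ and $\bt$ on $\Vt$. The preconditioner is
\begin{equation}\label{prec}
M^{-1}=\mathsf E\,\widetilde S^{-1}\mathsf E^T,\qquad
\widetilde S=\begin{bmatrix}\widetilde S_\Gamma&\widetilde B^T\\ \widetilde B&0\end{bmatrix},\qquad
\mathsf E=\begin{bmatrix}E&0\\0&I\end{bmatrix}.
\end{equation}
The matrix $\widetilde S$ is invertible, since $\widetilde S_\Gamma$ is definite and $\widetilde B$ has full rank. We consider two choices of $\bt$:
\[
\text{\emph{standard BDDC}:}\quad\bt(v,q)=b(v,q);\qquad\qquad
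\text{\emph{modified BDDC}:}\quad\bt(v,q)=b(Ev,q).
\]
The first is the method of \cite{LW,BS}. Under the no-net-flux condition $b(Pv,q)=0$ for all $v\in\Vt$, and the two methods coincide.

Both methods are applied in the same way. Split $\Vt$ into a primal part $\Pi$ and local dual parts $\Delta$. Eliminating the dual parts leaves the coarse matrix
\[
S_{CC}=\begin{bmatrix}S_{\Pi\Pi}&\widetilde B_\Pi^T\\ \widetilde B_\Pi&0\end{bmatrix}
-\sum_{i=1}^N\begin{bmatrix}S_{\Pi\Delta}^{(i)}\\ \widetilde B_\Delta^{(i)}\end{bmatrix}
\big(S_{\Delta\Delta}^{(i)}\big)^{-1}
\begin{bmatrix}S_{\Pi\Delta}^{(i)}\\ \widetilde B_\Delta^{(i)}\end{bmatrix}^T .
\]
In the standard method, $\widetilde B_\Delta^{(i)}$ involves only the pressure of $\Omega_i$. In the modified method it also involves the pressures of the neighbours. The local matrices and the coarse unknowns are therefore the same. The modification costs a wider coarse stencil, and one more local solve per neighbour in the setup.

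Starting from $x_0$, with $r_j=\widehat g-\widehat Sx_j$, $z_j=M^{-1}r_j$ and $d_0=z_0$, the PCG recurrence is
\begin{equation}\label{pcg}
\rho_j=r_j^Tz_j,\qquad x_{j+1}=x_j+\frac{\rho_j}{d_j^T\widehat Sd_j}\,d_j,\qquad d_{j+1}=z_{j+1}+\frac{\rho_{j+1}}{\rho_j}\,d_j .
\end{equation}
We call step $j$ \emph{regular} if $\rho_j\ne0$ and $d_j^T\widehat Sd_j\neq0$. All statements refer to exact arithmetic.

\section{Theoretical estimates}

This section is algebraic and applies to any $\Vt$ and $\bt$ as above. We write $T=M^{-1}\widehat S$.

\begin{definition}
The \emph{jump constant} and the \emph{flux defect} are
\[
\omega=\sup_{v\in\Vt}\frac{\|Pv\|^2}{\|v\|^2},\qquad
\gamma=\sup_{w\in W,\ q\in Q_0}\frac{\bt(w,q)}{\|w\|\,\|q\|_*}.
\]
\end{definition}

Since $P$ is a nonzero projection, $\omega\ge1$. On $\Xt=\Vt\times Q_0$ we use the indefinite form of $\widetilde S$,
\[
[(v,q),(v',q')]=s(v,v')+\bt(v,q')+\bt(v',q).
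\]
Its restriction to $\Xc$ is the form of $\widehat S$, and $T$ is self-adjoint with respect to it. Let
\[
Y=\{y\in\Xt:\ [y,x]=0\text{ for all }x\in\Xc\}.
\]
Since $\widehat S$ is invertible, $\Xt=\Xc\oplus Y$. A pair $y=(v,q)$ belongs to $Y$ if and only if
\begin{equation}\label{Y}
\bt(v,\cdot)=0\qquad\text{and}\qquad s(v,c)+b(c,q)=0\quad\text{for all }c\in\Vc .
\end{equation}
In that case $[y,y]=\|v\|^2$ and $\|q\|_*\le\|v\|$. Thus \emph{the form is positive definite on $Y$}, although it is indefinite on $\Xc$. We write $|y|=[y,y]^{1/2}$ for $y\in Y$. Let $G:Y\to\Xc$ be the restriction of $\mathsf E$, and define $G^*:\Xc\to Y$ by $[G^*x,y]=[x,Gy]$.

\begin{lemma}\label{lem:fact}
We have $T=I+GG^*$. The operator $T_Y=I+G^*G$ is self-adjoint on the Euclidean space $Y$, and
\begin{equation}\label{rayleigh}
[T_Yy,y]=\|Pv\|^2\qquad\text{for }y=(v,q)\in Y .
\end{equation}
Moreover, for $y\in Y$ and $x\in\Xc$,
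\begin{equation}\label{Gbounds}
\tn{Gy}\le\sqrt{5\omega}\,|y|,\qquad|G^*x|\le2\sqrt{5\omega}\,\tn{x}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{prec}, $Tx=\mathsf E\xi$, where $\xi\in\Xt$ solves $[\xi,\eta]=[x,\mathsf E\eta]$ for all $\eta\in\Xt$. Testing first with $\eta\in\Xc$ and then with $\eta\in Y$ gives $\xi=x+G^*x$. Hence $Tx=x+GG^*x$.

Next, $y-Gy=(Pv,0)$ and $[y,Gy]=0$. Therefore
\[
[T_Yy,y]=[y,y]+[Gy,Gy]=[y-Gy,y-Gy]=\|Pv\|^2 .
\]

Finally, $\|Ev\|\le2\sqrt\omega\,\|v\|$ and $\|q\|_*\le\|v\|$ give the first bound in \eqref{Gbounds}. The second follows from $|G^*x|^2=[x,GG^*x]$, since $|[x,x']|\le2\tn{x}\,\tn{x'}$ on $\Xc$.
\end{proof}

The operator $T_Y$ is the FETI-DP operator in other variables. We shall repeatedly use the relations $G^*T=T_YG^*$ and $TG=GT_Y$.

\begin{theorem}\label{thm:spec}
The eigenvalues of $T$ and of $T_Y$ are real and lie in $[(1+\gamma)^{-2},\omega]$, and
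\[
\frac1{(1+\gamma)^2}\le\lambda_{\min}(T)\le\frac9{(1+\gamma)^2}.
\]
The minimal polynomial of $T$ has simple roots, except possibly for a double root at $1$.
\end{theorem}

\begin{proof}
Let $y=(v,q)\in Y$ and $w=Pv$. Every $w\in W$ arises in this way: take for $y$ the $Y$-component of $(w,0)$. Conditions \eqref{Y} say that $v$ has the least norm among the vectors $w-c$ with $c\in\Vc$ and $b(c,\cdot)=\bt(w,\cdot)$. By duality, the least norm of such a $c$ is $\gamma(w)=\sup_q\bt(w,q)/\|q\|_*$. Hence
\begin{equation}\label{twosided}
\gamma(w)-\|w\|\le\|v\|\le\gamma(w)+\|w\| .
\end{equation}
By \eqref{rayleigh}, the Rayleigh quotient of $T_Y$ is $\|w\|^2/\|v\|^2$. It therefore lies in $[(1+\gamma)^{-2},\omega]$, an interval that contains $1$.

Let $\chi$ be the minimal polynomial of $T_Y$, whose roots are real and simple. Then $(T-I)\chi(T)=G\chi(T_Y)G^*=0$. This proves the assertions on the location of the spectrum of $T$ and on its minimal polynomial.

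It remains to bound $\lambda_{\min}(T)$ from above. If $\gamma>2$, choose $w\neq0$ with $\gamma(w)=\gamma\|w\|$. By \eqref{twosided}, $T_Y$ has an eigenvalue $\lambda\le(\gamma-1)^{-2}<1$. If $y$ is a corresponding eigenvector, then $G^*Gy=(\lambda-1)y\ne0$, so $Gy$ is an eigenvector of $T$ for $\lambda$. Since $\gamma+1\le3(\gamma-1)$, the bound follows.

If $\gamma\le2$, it suffices to show that $\lambda_{\min}(T)\le1$. Suppose that all eigenvalues exceed $1$. Then $T$ is diagonalizable and $G^*$ is injective. Each eigenvector satisfies $(\lambda-1)[x,x]=|G^*x|^2>0$, and different eigenspaces are orthogonal for $[\cdot,\cdot]$. So the form is positive definite on $\Xc$. This is false, because it vanishes on $\{0\}\times Q_0$.
\end{proof}

We turn to the convergence of \eqref{pcg}.

\begin{theorem}\label{thm:pcg}
Let $\kappa=\omega(1+\gamma)^2$ and $\vartheta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $x_0\in\Xc$ and $n\ge1$, and suppose that the steps $0,\dots,n$ of \eqref{pcg} are regular. Then
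\[
\min_{m\in\{n,n+1\}}\tn{x^*-(x_m+z_m)}\le50\,\omega^2\,\vartheta^{\,n}\,\tn{x^*-x_0}.
\]
\end{theorem}

\begin{proof}
Put $e_m=x^*-x_m$, so that $z_m=Te_m$, and let $\cK_m=\operatorname{span}(Te_0,\dots,T^me_0)$. The usual induction for PCG uses only symmetry and the regularity of the steps. For $m\le n+1$ it gives:
\begin{itemize}
\item $e_m=\psi_m(T)e_0$, where $\deg\psi_m\le m$ and $\psi_m(0)=1$;
\item $[e_m,x]=0$ for all $x\in\cK_m$;
\item $d_0,\dots,d_{m-1}$ is a $[\cdot,\cdot]$-orthogonal basis of $\cK_m$ with $[d_j,d_j]\ne0$, so the form is nondegenerate on $\cK_m$.
\end{itemize}

\emph{Step 1: a positive form on polynomials.} Let $y_0=G^*e_0$. For real polynomials in the variable $\lambda$, define
\[
\ell(f)=[Tf(T)e_0,e_0],\qquad\langle f,g\rangle=[f(T_Y)y_0,g(T_Y)y_0],\qquad|f|=\langle f,f\rangle^{1/2}.
\]
The form $\langle\cdot,\cdot\rangle$ is positive semidefinite, and $|G^*e_m|=|\psi_m|$. Since $T-I=GG^*$,
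\begin{equation}\label{key}
\ell\big((\lambda-1)fg\big)=\langle f,\lambda g\rangle .
\end{equation}
The orthogonality of $e_m$ to $\cK_m$ says that $\ell(\psi_mf)=0$ whenever $\deg f\le m-1$. Taking $f=1$ and $f=(\lambda-1)g$, we obtain for $m=n$ and $m=n+1$
\begin{equation}\label{quasi}
\ell(\psi_m)=0,\qquad\langle\psi_m,\lambda g\rangle=0\quad\text{if }\deg g\le m-2 .
\end{equation}

Let $\pi$ minimize $|\pi|$ among the polynomials of degree at most $n$ with $\pi(0)=1$. We claim that
\begin{equation}\label{claim}
\min\big(|\psi_n|,|\psi_{n+1}|\big)\le(1+\sqrt2\,\omega)\,|\pi| .
\end{equation}
Let $m_0$ be the dimension of the Krylov space of $T_Y$ generated by $y_0$. Suppose first that $m_0\le n$. Since $T_Y$ is invertible, the vectors $T_Yg(T_Y)y_0$ with $\deg g\le n-1$ span that space. Then \eqref{quasi} gives $|\psi_{n+1}|=0$, and \eqref{claim} holds. From now on we assume $m_0\ge n+1$.

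\emph{Step 2: each of the two iterates differs from $\pi$ in one direction only.} The form $\langle\cdot,\cdot\rangle$ is now definite on $\operatorname{span}(\lambda,\dots,\lambda^{n+1})$. Let $\phi_1,\dots,\phi_{n+1}$ be the orthonormal basis obtained from these monomials by the Gram--Schmidt process. The minimizer $\pi$ is orthogonal to $\phi_1,\dots,\phi_n$. By \eqref{quasi}, $\psi_m$ is orthogonal to $\phi_1,\dots,\phi_{m-1}$, and $\psi_m-\pi$ lies in $\operatorname{span}(\phi_1,\dots,\phi_m)$. Hence
\[
\psi_n=\pi+\tau\phi_n,\qquad\psi_{n+1}=\pi+\tau'\phi_{n+1}
\]
for some real $\tau$ and $\tau'$. The first relation in \eqref{quasi} becomes
\begin{equation}\label{taus}
\ell(\pi)+\tau\,\ell(\phi_n)=0,\qquad\ell(\pi)+\tau'\,\ell(\phi_{n+1})=0 .
\end{equation}

We have $\ell(\phi_n)\neq0$. Indeed, write any $f$ of degree at most $n-1$ as $f(1)+(\lambda-1)g$. By \eqref{key},
\[
\ell(\phi_nf)=f(1)\ell(\phi_n)+\langle\phi_n,\lambda g\rangle=f(1)\ell(\phi_n).
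\]
If $\ell(\phi_n)$ vanished, the vector $\phi_n(T)e_0\in\cK_n$ would be orthogonal to $\cK_n$, and hence zero. This contradicts $|\phi_n|=1$.

\emph{Step 3: $\tau$ and $\tau'$ cannot both be large.} The polynomial $\lambda\pi$ lies in $\operatorname{span}(\phi_1,\dots,\phi_{n+1})$, and $\langle\lambda\pi,\phi_j\rangle=\langle\pi,\lambda\phi_j\rangle=0$ for $j\le n-1$. Thus
\[
\lambda\pi=\alpha\phi_n+\alpha'\phi_{n+1},\qquad\alpha^2+\alpha'^2=|\lambda\pi|^2\le\omega^2|\pi|^2 .
\]
By \eqref{key}, $\ell(\lambda\pi)-\ell(\pi)=\langle\pi,\lambda\rangle=0$. Therefore
\begin{equation}\label{three}
\ell(\pi)=\alpha\,\ell(\phi_n)+\alpha'\,\ell(\phi_{n+1}).
\end{equation}
If $\ell(\pi)=0$, then $\tau=0$ by \eqref{taus}. Otherwise $\tau$ and $\tau'$ are nonzero, and substituting \eqref{taus} into \eqref{three} gives $1=-\alpha/\tau-\alpha'/\tau'$. In both cases
\[
\min(|\tau|,|\tau'|)\le|\alpha|+|\alpha'|\le\sqrt2\,\omega|\pi| ,
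\]
which proves \eqref{claim}.

\emph{Step 4: conclusion.} By Theorem~\ref{thm:spec} and the Chebyshev estimate, $|\pi|\le2\vartheta^n|y_0|$. The error of the corrected iterate is
\begin{equation}\label{corr}
x^*-(x_m+z_m)=(I-T)e_m=-GG^*e_m .
\end{equation}
By \eqref{Gbounds} and \eqref{claim}, for $m=n$ or $m=n+1$ its norm is at most
\[
\sqrt{5\omega}\cdot(1+\sqrt2\,\omega)\cdot2\vartheta^n\cdot2\sqrt{5\omega}\,\tn{e_0}\le50\,\omega^2\vartheta^n\tn{e_0}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:generic}
For Lebesgue almost every $x_0\in\Xc$, all steps of \eqref{pcg} are regular until the exact solution is reached.
\end{proposition}

\begin{proof}
Let $\mu$ be the degree of the minimal polynomial of $T$. For $1\le n\le\mu$ and $l=1,2$, consider the polynomial function
\[
D_n^l(e)=\det\big([T^{i+j+l}e,e]\big)_{i,j=0}^{n-1},\qquad e\in\Xc .
\]
Suppose that the steps $0,\dots,n-2$ are regular. By the PCG orthogonality relations, $D_n^1(e_0)$ is a nonzero multiple of $\prod_{j<n}\rho_j$, and $D_n^2(e_0)$ is a nonzero multiple of $\prod_{j<n}[d_j,d_j]$. So if no $D_n^l$ vanishes at $e_0$, the first $\mu$ steps are regular. In that case $\cK_\mu$ is the whole cyclic subspace of $e_0$. It contains $e_\mu$ and is nondegenerate, so $e_\mu=0$.

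It remains to show that no $D_n^l$ vanishes identically. This is clear for $n=1$. For $n\ge2$, since $T$ is invertible, it suffices to find a vector whose cyclic subspace is nondegenerate and has dimension $n$. The generalized eigenspaces of $T$ are mutually orthogonal, hence nondegenerate. If $\lambda$ is a root of multiplicity $m_\lambda$ of the minimal polynomial, its generalized eigenspace thus contains a vector $e_\lambda$ with $[(T-\lambda)^{m_\lambda-1}e_\lambda,e_\lambda]\ne0$. The cyclic subspace of $e_\lambda$ is nondegenerate and has dimension $m_\lambda$. By Theorem~\ref{thm:spec}, $m_\lambda=1$ for $\lambda\ne1$ and $m_1\le2$. Sums of the $e_\lambda$ over subsets of the spectrum therefore realize every dimension $n$ with $2\le n\le\mu$.
\end{proof}

\begin{remark}\label{rem:both}
The vector $z_m$ is already computed by PCG. The residual $r_m-\widehat Sz_m$ of the corrected iterate is also available, since $\widehat Sz_m=\widehat Sd_m-(\rho_m/\rho_{m-1})\widehat Sd_{m-1}$. Two examples explain the form of Theorem~\ref{thm:pcg}.

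(i) The bound cannot hold at every step if $T$ has eigenvalues $\lambda_-<1<\lambda_+$. Since $(\lambda-1)[x,x]=|G^*x|^2$, we can scale the eigenvectors so that $[x_\pm,x_\pm]=\pm\lambda_\pm^{-2}$. For $e_0=x_-+x_+$ we get $[d_0,d_0]=0$ and $\rho_0\ne0$. So $x_1+z_1$ is arbitrarily large for nearby initial errors.

(ii) The correction accounts for errors that the recurrence does not see. Take standard BDDC with constant viscosity and vertex constraints, on a Cartesian partition into an even number of equal squares. Let $q$ be the checkerboard pressure. Then $b(w,q)=0$ for all $w\in W$, so $G^*(0,q)=0$ by \eqref{Gstar} below. For $e_0=(0,q)$ we have $\rho_0=0$ and PCG cannot proceed, while $x_0+z_0=x^*$.
\end{remark}

When $\gamma=0$ we recover the classical behaviour on the benign subspace $\Xc_B=\{(u,p)\in\Xc:\ b(u,\cdot)=0\}$. The velocity estimate below is essentially that of \cite{LW}.

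\begin{theorem}\label{thm:benign}
Let $\gamma=0$ and $x_0\in\Xc_B$, for instance $x_0=0$. Then the iterates $x_n=(u_n,p_n)$ remain in $\Xc_B$, step $n$ is regular whenever $u_n\ne u^*$, and
\[
\|u^*-u_n\|\le2\Big(\frac{\sqrt\omega-1}{\sqrt\omega+1}\Big)^n\|u^*-u_0\|,\qquad
\tn{x^*-(x_n+z_n)}\le\sqrt5\,\omega\,\|u^*-u_n\| .
\]
\end{theorem}

\begin{proof}
For $x=(u,p)\in\Xc$ and $y=(v,q)\in Y$ we have $Gy=y-(Pv,0)$. Hence, for any $\gamma$,
\begin{equation}\label{Gstar}
[G^*x,y]=-s(u,Pv)-\bt(Pv,p).
\end{equation}
If $\gamma=0$, the last term vanishes, and $|G^*x|\le\sqrt\omega\,\|u\|$. Together with \eqref{corr} and \eqref{Gbounds}, this gives the second estimate. It also shows that $T$ is the identity on $\{0\}\times Q_0$.

Moreover $b(Ev,\cdot)=\bt(v,\cdot)-\bt(Pv,\cdot)=0$ for $(v,q)\in Y$. So $GY\subset\Xc_B$, and $T$ maps $\Xc_B$ into itself. On $\Xc_B$ the form $[\cdot,\cdot]$ reduces to $s$ on the velocities. Thus $T$ induces an $s$-self-adjoint operator on the benign velocities, whose spectrum lies in $[1,\omega]$ by Theorem~\ref{thm:spec}. The coefficients in \eqref{pcg} depend only on the velocities. The $u_n$ are therefore the conjugate gradient iterates for this positive definite operator, and the standard estimate applies.
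\end{proof}

\section{Estimating the jump constant and the flux defect}

We now return to the virtual element method and assume (A1)--(A3), \eqref{stab}, (S1) and (S2). For $g\in\mathbf V_\Gamma^{(i)}$, let $|g|_i$ be the least $H^1(\Omega_i)$ seminorm of a piecewise linear function on the auxiliary mesh that equals $g$ on $\Gamma_i$ and vanishes on $\partial\Omega$. Then
\begin{equation}\label{p1}
|g|_i^2\simeq\min\Big\{\sum_{K\subset\Omega_i}\cE_K(U):\ U=g\text{ on }\Gamma_i,\ U=0\text{ on }\partial\Omega\Big\}.
\end{equation}

We use one published estimate for piecewise linear elements, applied to each velocity component. It is due to Klawonn, Rheinbach and Widlund \cite{KRW} for $d=2$, and to Klawonn, Widlund and Dryja \cite[Algorithm C]{KWD} for $d=3$; see also \cite[Section 6.4]{TW}.

\begin{lemma}[\cite{KRW,KWD}]\label{lem:scalar}
If $v\in\mathbf V_\Gamma$ satisfies the scalar constraints, then
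\[
\sum_i\nu_i|(v-Ev)^{(i)}|_i^2\lesssim\Big(1+\log\frac Hh\Big)^2\sum_i\nu_i|v^{(i)}|_i^2 .
\]
\end{lemma}

The next two lemmas transfer this estimate to the Stokes energy. They follow standard arguments; compare \cite{BP90} and \cite[Lemma 5.2]{BS}.

\begin{lemma}\label{lem:fortin}
Let $D$ be the interior of a union of closed elements, and let $\xi\in H^1_0(D)^d$ be extended by zero. There is a nodal vector $U$ that vanishes at all nodes not in $D$, has the same flux as $\xi$ through every facet, and satisfies $\sum_K\cE_K(U)\lesssim|\xi|_{1,D}^2$.
\end{lemma}

\begin{proof}
Let $U'_x$ be the mean of $\xi$ over the ball $B(x,h)$ if $x\in D$, and let $U'_x=0$ otherwise. Fix $K\subset\overline D$. Let $B_K$ be a ball of radius $3h$ centred in $K$, let $m_K$ be the mean of $\xi$ over $B_K$, and put $\varepsilon_K=h^{1-d/2}|\xi|_{1,B_K}$.

By the Poincar\'e and trace inequalities, the means of $\xi$ over the balls $B(x,h)$ with $x\in\partial K$, and over the facets that meet $K$, differ from $m_K$ by at most $C\varepsilon_K$. A node on $\partial D$ lies on a facet where $\xi$ vanishes. Hence $|U'_x-m_K|\lesssim\varepsilon_K$ at all nodes of $K$.

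By \eqref{flux}, the fluxes of $U'$ and $\xi$ through a facet $f$ of $K$ differ by at most $C|f|\varepsilon_K$. They agree if $f\subset\partial D$. On each remaining facet we remove the difference by changing the value at $x_f$ by at most $C\varepsilon_K$, which affects no other facet. The resulting vector satisfies $\sum_K\cE_K(U)\lesssim\sum_K|\xi|_{1,B_K}^2\lesssim|\xi|_{1,D}^2$.
\end{proof}

\begin{lemma}\label{lem:schur}
For $g\in\mathbf V_\Gamma^{(i)}$ we have $s_i(g,g)\simeq\nu_i|g|_i^2$ and $|F_i(g)|\lesssim|\Omega_i|^{1/2}|g|_i$. Consequently
\begin{equation}\label{bcont}
|b(v,q)|\lesssim\|v\|\,\|q\|_\nu\quad\text{for all }v\in\mathbf V_\Gamma,\ q\in Q_0,\qquad\text{and}\qquad\beta_\nu\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
The bound $\nu_i|g|_i^2\lesssim s_i(g,g)$ follows from \eqref{stab}, Lemma~\ref{lem:nodal} and \eqref{p1}.

For the converse, let $U$ attain the minimum in \eqref{p1}, and let $\varphi$ equal $F_K(U)/|K|$ on each $K\subset\Omega_i$. Since $F_K$ vanishes on constants, $|F_K(U)|^2\lesssim h^d\cE_K(U)$. Thus $\|\varphi\|_{0,\Omega_i}\lesssim|g|_i$, which also bounds $F_i(g)=\int_{\Omega_i}\varphi$ as stated.

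Let $\bar\varphi$ be the mean of $\varphi$. Since $\beta(\Omega_i)\gtrsim1$, there is $\xi\in H^1_0(\Omega_i)^d$ with $\dv\xi=\varphi-\bar\varphi$ and $|\xi|_1\lesssim|g|_i$. Subtract from $U$ the vector that Lemma~\ref{lem:fortin} associates with $\xi$, and extend the result into each element by Lemma~\ref{lem:nodal}. We obtain a discrete velocity with trace $g$, constant divergence $\bar\varphi$, and energy $\lesssim\nu_i|g|_i^2$. Finally, \eqref{bcont} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:beta}
If $\nu$ is constant, then $\beta_\nu\simeq\beta(\Omega)$.
\end{lemma}

\begin{proof}
By scaling we may take $\nu=1$. Given $q\in Q_0$, solve $\dv\xi=q$ in $H^1_0(\Omega)^d$ with $|\xi|_1\le\|q\|_0/\beta(\Omega)$. Lemmas~\ref{lem:fortin} and~\ref{lem:schur} give $c\in\Vc$ with $b(c,q)=\|q\|_0^2$ and $\|c\|\lesssim|\xi|_1$. Hence $\beta_\nu\gtrsim\beta(\Omega)$.

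Conversely, let $p\in L^2_0(\Omega)$ and $\sigma=\sup_{v\in H^1_0(\Omega)^d}b(v,p)/|v|_1$. Write $p=q+p'$, where $q\in Q_0$ collects the subdomain means. Since $\beta(\Omega_i)\gtrsim1$, testing with fields that vanish on $\Gamma$ gives $\|p'\|_0\lesssim\sigma$. By \eqref{stab}, each $c\in\Vc$ is the trace of some $v\in\mathbf V_h$ with $|v|_1\lesssim\|c\|$. So $b(c,q)=b(v,p-p')\lesssim\sigma\|c\|$, and therefore $\|q\|_0\lesssim\sigma/\beta_\nu$. As $\beta_\nu\lesssim1$, we conclude that $\|p\|_0\lesssim\sigma/\beta_\nu$, that is, $\beta(\Omega)\gtrsim\beta_\nu$.
\end{proof}

We can now state the results for the two preconditioners.

\begin{theorem}[standard BDDC]\label{thm:std}
Assume (A1)--(A3), \eqref{stab}, (S1) and (S2), and let the primal constraints include the scalar ones. Then
\[
\omega\lesssim\Big(1+\log\frac Hh\Big)^2,\qquad1+\gamma\lesssim\beta_\nu^{-1}.
\]
Hence the spectrum of $T$ lies in $[c\beta_\nu^2,\,C(1+\log(H/h))^2]$. If the steps of PCG are regular, then for $0<\varepsilon<1$ a corrected iterate $x_m+z_m$ has relative error at most $\varepsilon$ in the norm $\tn{\cdot}$ for some
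\[
m\lesssim\beta_\nu^{-1}\Big(1+\log\frac Hh\Big)\log\frac{2+\log(H/h)}\varepsilon .
\]
If only the scalar constraints are imposed and (S3) holds, then $\lambda_{\min}(T)\simeq\beta_\nu^2$. For constant viscosity this means $\lambda_{\min}(T)\simeq\beta(\Omega)^2$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:scalar} and~\ref{lem:schur} give the bound on $\omega$, and \eqref{bcont} gives the bound on $\gamma$. The statements on the spectrum and on $m$ follow from Theorems~\ref{thm:spec} and~\ref{thm:pcg}, since $\vartheta\le e^{-2/\sqrt\kappa}$. By Theorem~\ref{thm:spec} and Lemma~\ref{lem:beta}, it remains to prove that $\beta_\nu^{-1}\lesssim1+\gamma$ under the additional hypotheses.

Choose for each $i$ a pair $J=(i,j)$ as in (S3). Each subdomain occurs in at least one pair, and in a bounded number of them. Fix $J$, and let $B_i\subset B\cap\Omega_i$ and $B_j\subset B\cap\Omega_j$ be balls of equal radius $\simeq H$. Solve $\dv\xi=\mathbf 1_{B_i}-\mathbf 1_{B_j}$ in $H^1_0(B)^d$ with $|\xi|_1\lesssim H^{d/2}$. Apply Lemma~\ref{lem:fortin} in the interior of $\overline\Omega_i\cup\overline\Omega_j$. After rescaling, we obtain an interface vector $g$ with
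\[
F_i(g)=-F_j(g)=H^{d/2},\qquad|g|_i+|g|_j\lesssim1 .
\]
It is supported at nodes shared by $\Omega_i$ and $\Omega_j$ only, and these nodes carry no scalar constraint.

Define two vectors by their components on $\Gamma_i$ and $\Gamma_j$, all other components being zero:
\[
c_J=\frac{(g,\,g)}{\sqrt{\nu_i+\nu_j}}\in\Vc,\qquad
w_J=\frac{(\nu_jg,\,-\nu_ig)}{\sqrt{\nu_i\nu_j(\nu_i+\nu_j)}}\in W .
\]
By Lemma~\ref{lem:schur}, $\|c_J\|+\|w_J\|\lesssim1$. For $q\in Q_0$,
\begin{equation}\label{pyth}
b(c_J,q)^2+b(w_J,q)^2
=H^d\,\frac{(q_i-q_j)^2}{\nu_i+\nu_j}+H^d\,\frac{(\nu_jq_i+\nu_iq_j)^2}{\nu_i\nu_j(\nu_i+\nu_j)}
=H^d\Big(\frac{q_i^2}{\nu_i}+\frac{q_j^2}{\nu_j}\Big).
\end{equation}
By the bounded overlap of the pairs, $\|\sum_Jt_Jc_J\|^2\lesssim\sum_Jt_J^2$ for all real $t_J$, and the same holds for the $w_J$. Choosing $t_J=b(c_J,q)$ gives $\sum_Jb(c_J,q)^2\lesssim\|q\|_*^2$. Choosing $t_J=b(w_J,q)$ gives $\sum_Jb(w_J,q)^2\lesssim\gamma^2\|q\|_*^2$. Summing \eqref{pyth} over $J$, we obtain $\|q\|_\nu^2\lesssim(1+\gamma^2)\|q\|_*^2$, as required.
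\end{proof}

\begin{theorem}[modified BDDC]\label{thm:mod}
Assume (A1)--(A3), \eqref{stab}, (S1) and (S2), and let the primal constraints include the scalar ones. Then the spectrum of the modified operator lies in $[1,\,C(1+\log(H/h))^2]$. The constant $C$ is independent of $h$, $H$, $N$, the $\nu_i$ and $\beta(\Omega)$. From $x_0=0$, PCG does not break down before the velocity is exact, it satisfies the estimates of Theorem~\ref{thm:benign} at every step, and the discrete Stokes extension of each $u_n$ is pointwise divergence free.
\end{theorem}

\begin{proof}
For $w\in W$ we have $\bt(w,q)=b(Ew,q)=0$, so $\gamma=0$. The constant $\omega$ does not depend on $\bt$ and was bounded in Theorem~\ref{thm:std}. Theorems~\ref{thm:spec} and~\ref{thm:benign} now apply.

For the last claim, $b(u_n,\cdot)=0$ means that $F_i(u_n)=t|\Omega_i|/\nu_i$ for a single number $t$. The fluxes of a single-valued vector sum to zero, so $t=0$. The extension has constant divergence on each subdomain, and this constant therefore vanishes.
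\end{proof}

\begin{remark}
The geometry enters the upper bounds only through $\beta(\Omega_i)\gtrsim1$ and Lemma~\ref{lem:scalar}. Any other scalar estimate of that form, for other partitions or constraints, can be used in its place. The discretization enters only through \eqref{flux}, \eqref{stab}, Lemma~\ref{lem:nodal} and the auxiliary mesh.
\end{remark}

\section{Comparison with published numerical results}

We report no new computations. The experiments of \cite{BS} use the unit square, $k=2$, and standard BDDC with three primal spaces.

With vertex constraints only, $H/h=4$ and $N=4,16,64,256,1024$, the iteration counts in \cite[Table 2]{BS} are $7,12,22,22,22$ on quadrilateral meshes and $16,26,36,50,51$ on Voronoi meshes. Theorem~\ref{thm:std} supplies the eigenvalue estimates that were missing for this case, for all meshes and partitions satisfying our hypotheses. It also gives an iteration bound independent of $N$. The stopping test in \cite{BS} uses the residual of $x_m$, whereas our bound concerns $x_m+z_m$. The theorem therefore does not literally bound the tabulated counts.

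In \cite[Table 4]{BS}, the integrals of both velocity components over each subdomain edge are primal as well. This implies the no-net-flux condition on straight edges, but not on jagged ones. Indeed, suppose that a subdomain edge contains two mesh edges with normals $n\ne n'$. A velocity with integrals $t$ and $-t$ over them, and zero elsewhere, satisfies the homogeneous constraints, but its flux is $t\cdot(n-n')$. The runs with jagged interfaces thus lie outside the benign theory, whereas Theorem~\ref{thm:std} allows this primal space.

The theory also makes a prediction that these experiments do not test. On $(0,L)\times(0,1)$, with constant viscosity, square subdomains and vertex constraints, the smallest eigenvalue of standard BDDC is of order $L^{-2}$. The spectral bounds for modified BDDC, with the same coarse unknowns, do not depend on $L$.

\section{Conclusions}

For the Stokes equations with discontinuous pressures, the no-net-flux condition is not needed for the BDDC spectrum to be real and positive. Nor is it needed for PCG to converge, in the sense of Theorem~\ref{thm:pcg}. What it provides is a smallest eigenvalue that does not depend on the global inf-sup constant, together with monotone convergence of the velocity. Both properties can be obtained without flux constraints, by applying the divergence to the averaged velocity in the preconditioner. We have not analyzed rounding errors near a breakdown of the standard method, and the practical cost of the wider coarse stencil of the modified method remains to be measured.

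\end{document}
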